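\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\bar{\mathbf{1}}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{A Sharp Threshold for Stable Community Labeling\\ by Direct Factorization in Sparse Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many dimensions does a low-rank factorization of a graph need in order to label many small communities? We answer this question for the truncated eigendecomposition of the adjacency matrix, with its first eigenvector dropped. We require \emph{stable} labeling: Euclidean and cosine nearest neighbors must retrieve almost all community pairs after any perturbation of vanishing relative size.

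The graph is a stochastic block model with $k$ communities of size $b$, $n=kb$ vertices, and edge probabilities $p$ inside and $q$ across communities. We assume that $b$ and $qn$ are $n^{o(1)}$, that $qn\ge pb$, and that the signal-to-noise ratio exceeds a fixed power of $\log n$. There is a sharp threshold in the parameter $\gamma=\lim qn/(4p(1-p)b\ln n)$. For $\gamma>1$, dimension $2\ln n$ suffices, although there are $n^{1-o(1)}$ communities. No embedding does better by more than a constant factor. For $\gamma<1$, the dimension required is $n^{1-\gamma+o(1)}$. It is linear in $k$ when internal and external degrees are comparable and $p$ is bounded away from one. The obstruction is that the leading eigenvectors localize around the communities that happen to have the most edges.
\end{abstract}

\section{Introduction}

A graph embedding assigns a vector in $\RR^d$ to each vertex, so that related vertices can be retrieved by nearest neighbor search. The most basic embeddings are \emph{direct factorizations}, which approximate the adjacency matrix by a Gram matrix $V^TV$ of small rank. Real networks have many small communities, and the number $k$ of communities is usually far larger than $d$.

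Stolman, Levy, Seshadhri and Sharma~\cite{SLSS} studied this regime through \emph{pairwise community labeling}, the task of deciding which pairs of vertices share a community. In their experiments, factorization methods lost to simple structural features, even on stochastic block models (SBMs). They proved that a normalized Gram matrix of rank $d$ has only $O(d)$ entries of constant size. For softmax factorizations they proved that communities can be represented, but that a small perturbation destroys the representation.

These theorems concern the size of matrix entries. Labeling depends only on how vertices are ranked, and $O(\log k)$ dimensions have room for $k$ well-separated clusters. So a basic question is left open: \emph{in what dimension does the optimal direct factorization label the communities, in a way that survives small perturbations?}

The usual analysis of spectral methods does not help. The expected adjacency matrix has an eigenvalue of multiplicity $k-1$, and for $d\ll k$ the noise alone decides which part of that eigenspace is kept. We determine what the noise selects. It is either a well-separated code for almost all communities, or a set of vectors that ignores almost all of them.

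\subsection{Formal description of setting}

{\bf The graph:} There are $n=kb$ vertices, divided into $k$ communities of size $b$. Pairs in different communities are joined independently with probability $q$. Write $L=\ln n$ and $m=qn$. We consider two rules for the internal edges.
\begin{itemize}
\item In the \emph{SBM}, pairs within a community are joined independently with probability $p$.
\item In the \emph{regular model}, each community is a copy of one vertex-transitive graph of degree $p(b-1)$, whose remaining eigenvalues have absolute value at most $L\sqrt m$. Paley graphs are an example with $p=1/2$.
\end{itemize}
Put $s=p(b-1)-qb$. The signal-to-noise ratio is $\theta=s/\sqrt m$. Throughout the paper, $n\to\infty$ and
\begin{equation}\label{eq:assume}
b=n^{o(1)},\qquad pb\le m=n^{o(1)},\qquad \theta\ge L^{100}.
\end{equation}
In particular, $\min(b,m)\ge pb\ge\theta^2$. We have not optimized powers of $L$. The decisive parameters are
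\[
\mu=\frac{qn}{p(1-p)b}\ge 1,\qquad \gamma=\lim_{n\to\infty}\frac{\mu}{4\ln n}\in[0,\infty].
\]
We assume that the limit exists. In the regular model we set $\mu=\gamma=\infty$.

{\bf The embedding:} Let the adjacency matrix $A$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $u_l$. Among matrices with $d+1\le k$ rows, $\|V^TV-A\|_F$ is minimized by the one with rows $\sqrt{\lambda_l}\,u_l^T$, $l\le d+1$. As is customary, we drop the first row, which is nearly constant. The result is $V_d\in\RR^{d\times n}$, and its $i$th column embeds vertex $i$.

{\bf The task:} Given vectors $v_i$ and a scoring function $f$, each vertex $i$ picks the $b-1$ other vertices $j$ with the highest $f(v_i,v_j)$. Ties are broken uniformly at random. The \emph{precision} is the expected fraction of picks that lie in the community of $i$, averaged over $i$.

\subsection{Main results}

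Call an embedding stable if it has precision $1-o(1)$ after every perturbation of relative size $o(1)$; Definition~\ref{def:stable} gives the details. Under \eqref{eq:assume}, the least dimension at which $V_d$ is stable is as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Regime & Least stable dimension\\ \hline
$\gamma>1$, including the regular model & $\Theta(\log n)$\\
$0\le\gamma\le1$ & $n^{1-\gamma+o(1)}$\\
$\mu=O(1)$ & $\Theta(k)$\\ \hline
\end{tabular}
\end{center}

{\bf A sharp threshold:} Take $p=1/2$, $b\approx\ln^{300}n$ and $qn=\gamma b\ln n$. At $\gamma=0.9$, the factorization needs $n^{0.1+o(1)}$ dimensions. At $\gamma=1.1$, it needs $O(\log n)$. The second graph is the first one with more random edges \emph{between} communities.

{\bf The cause of failure:} The SBMs of~\cite{SLSS} have equal internal and external degrees, so their asymptotic analogue has $\mu=O(1)$. The last line of the table supports the pessimism of that paper. The first line shows that low rank is not the reason. With the same sizes and densities, but with identical regular communities, logarithmic dimension is enough. What harms the factorization is the small random variation in the number of edges per community.

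{\bf Structural features:} Counting common neighbors has no such threshold. Two vertices in different communities have $n^{-1+o(1)}$ common neighbors in expectation, so with high probability no such pair has three. In the SBM with $p^2b\to\infty$, almost all pairs within a community do. This feature therefore has precision $1-o(1)$ for every $\gamma$.

{\bf Scope:} The results are asymptotic, and \eqref{eq:assume} excludes communities of constant size. The positive results concern Euclidean distance and cosine similarity, and do not cover unnormalized dot products. The negative results hold for every scoring function, but only after a vanishing perturbation.

\subsection{Related work}

Besides~\cite{SLSS}, the limits of low-rank embeddings are studied in~\cite{SSSG,CMST}, which ask what such embeddings can represent. Guarantees for spectral clustering in block models~\cite{RCY,LR,MZ} use the whole signal eigenspace. Taing and Levin~\cite{TL} show that too small a dimension prevents consistent estimation of latent positions, which does not settle whether communities can be labeled. Macgregor and Sun~\cite{MS} use fewer than $k$ eigenvectors when the clusters are themselves arranged in a structured way. Compressive methods~\cite{TPGV,Mac} reach dimension $O(\log k)$ by randomly sketching the whole eigenspace. They do not compute the optimal low-rank factorization.

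Our threshold comes from the outlier transition for deformed Wigner matrices~\cite{FP}. Lee and Schnelli~\cite{LS} proved that a random diagonal can localize the extreme eigenvectors of a Wigner matrix. Alt, Ducatez and Knowles~\cite{ADK} found a transition caused by vertex degrees in Erd\H{o}s--R\'enyi graphs of logarithmic degree. Here degrees are concentrated, and community edge counts play their role.

Gaussian behavior is known for edge eigenvectors of sparse matrices of polynomial degree~\cite{HHW} and, locally, for almost-eigenvectors of random regular graphs~\cite{BS}. We need a different statement, about all rows of logarithmically many almost-eigenvectors at once. Our proof uses several known devices: the Gaussian comparison for the top eigenvalue~\cite{DS}, comparison of restricted optima to locate an optimizer~\cite{TOH}, Lindeberg replacement in a free energy~\cite{Cha,DMS}, and the splitting of a vector by coordinate size~\cite{FKS}.

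\section{Mathematical results and interpretation}

We write ``whp'' for ``with probability $1-o(1)$''. A \emph{$\delta$-perturbation} of $V$ is a matrix $\widetilde V$ with $\|\widetilde V-V\|_F\le\delta\|V\|_F$. This is a worst-case counterpart of the random rescaling used in~\cite{SLSS}.

\begin{definition}\label{def:stable}
An embedding is \emph{stable} if for every sequence $\delta\to0$, whp all its $\delta$-perturbations have precision $1-o(1)$, both for Euclidean distance and for cosine similarity. It is \emph{fragile} if for some sequence $\delta\to0$, whp it has a $\delta$-perturbation whose precision is $o(1)$ for every scoring function.
\end{definition}

We take the cosine with a zero vector to be zero.

{\bf A lower bound for all embeddings:} The first theorem is a volume argument. It applies even to embeddings built with knowledge of the communities.

\begin{theorem}\label{thm:volume}
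Every embedding of dimension $d=o(\log n)$ is fragile.
\end{theorem}

\begin{lemma}\label{lem:ties}
Suppose that, apart from $o(n)$ vertices, an embedding uses only $o(k)$ distinct vectors. Then its precision is $o(1)$ for every scoring function.
\end{lemma}

\begin{proof}
Group vertices with equal vectors into classes. If $K\to\infty$ slowly enough, all but $o(n)$ vertices lie in classes of size greater than $Kb$. A pick from such a class is correct with probability at most $1/K$. Each remaining vertex is a correct pick for at most $b-1$ vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Scale so that the mean squared length of the vectors is one, and let $\delta=k^{-1/(4d)}\to0$. All but $\delta^2n$ vectors have length at most $1/\delta$. Round these to a $\delta$-net of that ball with at most $(3/\delta^2)^d=3^d\sqrt k=o(k)$ points, and apply Lemma~\ref{lem:ties}.
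\end{proof}

{\bf Stability of direct factorizations:} Above the threshold, the factorization matches this lower bound.

\begin{theorem}\label{thm:stable}
Assume \eqref{eq:assume} and fix $\eps>0$. The embedding $V_d$ is stable in each of the following cases:
\begin{enumerate}
\item[(a)] $\gamma>1$ and $2\ln n\le d\le k/\ln^{20}n$;
\item[(b)] $0<\gamma\le1$ and $n^{1-\gamma+\eps}\le d\le k/\ln^{20}n$;
\item[(c)] $d=k-1$.
\end{enumerate}
\end{theorem}

Case (c) is the classical one, and is included to complete the table.

{\bf Instability of direct factorizations:} Below the threshold, the exponent in (b) is exact.

\begin{theorem}\label{thm:fragile}
Assume \eqref{eq:assume} and fix $\eps>0$. The embedding $V_d$ is fragile in each of the following cases:
\begin{enumerate}
\item[(a)] $0\le\gamma<1$ and $d\le n^{1-\gamma-\eps}$;
\item[(b)] $\mu=O(1)$ and $d=o(k)$.
\end{enumerate}
In both cases, whp a set of $o(n)$ vertices carries a $1-o(1)$ fraction of $\|V_d\|_F^2$.
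\end{theorem}

The perturbation in this theorem needs no knowledge of the communities. It rounds very short vectors to zero.

\subsection{Proof ideas}

We contract each community to a point. Up to small errors, the leading eigenvectors of $A$ are governed by a $k\times k$ matrix $H+D$. Here $H$ is a sparse Wigner matrix recording the edges between communities. The diagonal matrix $D$ records the excess of edges inside each one. About $n^{1-\gamma}$ entries of $D$ exceed $1$. These create eigenvalues beyond the spectrum of $H$, whose eigenvectors decay with the distance from the dense communities. The factorization spends its dimensions on them first. This gives Theorem~\ref{thm:fragile}.

Theorem~\ref{thm:stable} is harder. The errors of the contraction are far larger than the eigenvalue gaps, so results about exact eigenvectors cannot be used. We show instead that \emph{every} family of $\lceil\ln n\rceil$ orthonormal vectors with nearly maximal Rayleigh quotients has well-separated rows. For Gaussian $H$ this follows from the Sudakov--Fernique inequality. Passing to sparse $H$ requires the vectors to have small coordinates. We prove that they do by a potential argument, which exposes the coordinates in decreasing order and shows that mass on large coordinates costs $\Omega(1/\log^2n)$ in the Rayleigh quotient.

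Below, $c$ and $C$ denote positive constants that may depend on fixed parameters such as $\gamma$ and $\eps$. Unmarked norms are Euclidean or operator norms.

\section{Contracting the block model}\label{sec:contract}

Let $Z\in\RR^{n\times k}$ have the normalized indicators of the communities as columns. Let $Q=I-ZZ^T$, let $J$ be the all-ones matrix, and let $\one=(1,\dots,1)/\sqrt k$. Define
\[
W=A-sZZ^T-qJ,\qquad h=\sqrt{kq(1-q)},\qquad Z^TWZ=h(H+D),
\]
where $D$ is diagonal with entries $D_a$ and $H$ has zero diagonal. The variables $H_{aa'}$ ($a<a'$) and $D_a$ are independent. Each is a sum of independent centered variables bounded by $2/(bh)\le R:=L^{-150}$. We have $\EE H_{aa'}^2=1/k$. The $D_a$ are identically distributed with variance $(2+o(1))/\mu$, and they vanish in the regular model.

By Bernstein's inequality, $\|D\|\le L$ whp, and for fixed $t>0$,
\begin{equation}\label{eq:upper}
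\Pr[|D_a|>t]\le n^{-\gamma t^2+o(1)}.
\end{equation}
For $\gamma=\infty$, read the right side as $n^{-\omega(1)}$. Kolmogorov's converse exponential inequality gives
\begin{equation}\label{eq:lower}
\Pr[D_a\ge t]\ge \exp\big(-(1+o(1))t^2\mu/4\big)
\quad\text{if }\mu=O(L),\ 1\le t\le L,\ t^2\mu\to\infty.
\end{equation}
By the norm universality theorem of~\cite{BvH}, whp $\|H\|$ is within $O(\sqrt{L/k}+R^{1/3}L^{2/3})$ of the norm of a Gaussian matrix with the same covariance. Hence $\|H\|\le2+o(1)$ whp.

\begin{lemma}\label{lem:reduce}
Whp, $\|Q(u_2,\dots,u_k)\|=o(1)$ and the following holds for all $2\le l\le k$. We have $\lambda_l=(1+o(1))s$. There is a symmetric matrix
\[
B_l=H+D+E_l+\omega_l\one\one^T,\qquad \|E_l\|\le L^{-80},\quad \omega_l\ge L^{100},
\]
whose $l$th largest eigenvalue $\nu_l$ satisfies:
\begin{enumerate}
\item[(a)] $B_lZ^Tu_l=\nu_lZ^Tu_l$;
\item[(b)] $x^TB_lx\ge\nu_l\|x\|^2$ for all $x\in Z^T\operatorname{span}(u_1,\dots,u_l)$;
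\item[(c)] $\lambda_l(H+D)-L^{-80}\le\nu_l\le 2L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=L^3\sqrt m$. Let $\cE$ be the event that $\|W\|\le N-1$ and all degrees are at most $4m$. Since $\|\EE W\|\le L\sqrt m$, the scalar and matrix Bernstein inequalities give $\Pr[\cE^c]\le\exp(-L^4)$. Note that $A=Z(sI+m\one\one^T)Z^T+W$. On $\cE$, Weyl's inequality gives $|\lambda_l-s|\le N=o(s)$. The identity $Qu_l=QWu_l/\lambda_l$ then gives $\|Q(u_2,\dots,u_k)\|\le 2N/s=o(1)$.

\emph{Concentration.} Put $Y_j=(QW)^jZ$ and $S_j=Z^TWY_{j-1}$. We claim that whp
\begin{equation}\label{eq:iso}
\|S_j-\EE S_j\|\le 3(L^3N)^j/\sqrt b\qquad(1\le j\le L).
\end{equation}
Let $\ell=\lceil L\rceil$ and $[X]=(\EE\|X\|^{2\ell})^{1/(2\ell)}$. We use the matrix Efron--Stein inequality~\cite[Theorem 4.2]{PMT}. For a symmetric matrix $X$ of order at most $n$ that depends on the edges, it gives
\[
[X-\EE X]\le C\sqrt L\,\big[\|\cV\|^{1/2}\big],\qquad \cV=\sum_e\pi_e(X^e-X)^2 .
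\]
Here $X^e$ is the value after flipping the pair $e$, and $\pi_e\le A_e+\EE A_e$ is the probability that resampling flips $e$. By dilation, the same holds for a vector $X\in\RR^k$ with $\cV=\sum_e\pi_e\|X^e-X\|^2$. Let $\Pi_e$ project onto the two coordinates in $e$. On $\cE$ we have $\sum_e\pi_e\Pi_e\preceq N^2I$.

Expand each product according to the first and last factors in which the flip appears. This gives
\[
Y_j^e-Y_j=\sum_{t+t'<j}(QW)^tQ\,K_{tt'}Y_{t'},\qquad S_j^e-S_j=\sum_{t+t'<j}Y_t^TK_{tt'}Y_{t'},
\]
where $K_{tt'}=\Pi_eK_{tt'}\Pi_e$, and $\|K_{tt'}\|\le N^{j-1-t-t'}$ on $\cE$. Let $\sigma_j$ be the largest row norm among the matrices $Y_t/N^t$, $t\le j$, so that $\sigma_0=b^{-1/2}$. On $\cE$,
\[
\|K_{tt'}Y_{t'}\|\le\sqrt2\,N^{j-1-t}\sigma_{j-1},\qquad \|(QW)^tQ\|\le N^t,\qquad \|Y_t\|\le N^t .
\]
Each sum has at most $j^2$ terms $P_i$, and $(\sum P_i)(\sum P_i)^T\preceq j^2\sum P_iP_i^T$. So on $\cE$, both for $S_j$ and for each row of $Y_j$, we have $\|\cV\|^{1/2}\le Cj^2N^j\sigma_{j-1}$. Off $\cE$ we have $\|\cV\|\le n^{CL}$, which adds at most $1/n$ to $[\|\cV\|^{1/2}]$.

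The law of $A$ is invariant under a transitive group acting on each community. So $\EE Y_j$ is constant on communities. For $j\ge1$ it also lies in the range of $Q$, and hence vanishes. Taking the maximum over the rows costs a factor $n^{1/(2\ell)}\le2$. By induction, $[\sigma_j]\le L^{3j}/\sqrt b$, and then $[S_j-\EE S_j]\le(L^3N)^j/\sqrt b$. Markov's inequality proves \eqref{eq:iso}.

\emph{The Schur complement.} For $\lambda\in[s/2,2s]$, the block of $A-\lambda I$ on the range of $Q$ is negative definite. Its Schur complement is
\[
\Sigma(\lambda)=(s-\lambda)I+m\one\one^T+h(H+D)+\sum_{j\ge2}\lambda^{1-j}S_j .
\]
The terms with $j>L$ have total norm at most $n^{-10}$. The communities are exchangeable, so for $j\le L$ the matrix $\EE S_j$ is a combination of $I$ and $\one\one^T$ with coefficients $O(N^j)$. By \eqref{eq:iso}, the last sum therefore equals $\alpha I+\alpha'\one\one^T+hE$, where
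\[
|\alpha'|\le CN^2/s\le m/2,\qquad \|E\|\le \frac{CL^{12}m}{hs\sqrt b}\le \frac{CL^{12}}\theta\le L^{-80}.
\]
Take $\lambda=\lambda_l$, $E_l=E$ and $\omega_l=(m+\alpha')/h\ge\sqrt{bm}/2$. Then $\Sigma(\lambda_l)=h(B_l-\nu I)$ for a scalar $\nu$.

The matrices $A-\lambda_lI$ and $\Sigma(\lambda_l)$ have the same numbers of positive and of zero eigenvalues, so $\nu=\nu_l$. Also $\Sigma(\lambda_l)Z^Tu_l=0$, which is (a). The form $x^T\Sigma(\lambda_l)x$ is the maximum of $u^T(A-\lambda_lI)u$ subject to $Z^Tu=x$, which gives (b). Part (c) is interlacing.
\end{proof}

We also need a quantitative form of Pastur's equation~\cite{Pas}. The proof is standard.

\begin{lemma}\label{lem:pastur}
Let $D'$ be a fixed real diagonal matrix and $\eta=\operatorname{Im}z>0$. Put $\cG=(z-H-D')^{-1}$ and $\mathfrak s(z)=\EE\tr\cG/k$. For every $a$,
\[
\EE\big|\cG_{aa}-(z-\mathfrak s(z)-D'_a)^{-1}\big|\le CR\eta^{-3}.
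\]
\end{lemma}

\begin{proof}
We have $\cG_{aa}=(z-D'_a-y^T\cG'y)^{-1}$, where $y$ is column $a$ of $H$ and $\cG'$ is the resolvent of the minor without index $a$. Since $\EE H_{aa'}^4\le3/k^2+R^2/k$, the form $y^T\cG'y$ has conditional mean $\tr\cG'/k$ and variance $O(R^2/\eta^2)$. Next, $|\tr\cG'-\tr\cG|\le1/\eta$. Exposing one row at a time, this also gives $\operatorname{Var}(\tr\cG/k)\le C/(k\eta^2)$. Hence $\EE|y^T\cG'y-\mathfrak s(z)|\le CR/\eta$. Both denominators have imaginary part at least $\eta$, and the claim follows.
\end{proof}

\section{Proof of stability in direct factorizations}

Until the proof of Theorem~\ref{thm:stable}, fix constants $\kappa\in(0,1)$ and $C_0$, and a deterministic diagonal matrix $D'$ with
\begin{equation}\label{eq:Dprime}
-C_0\le D'_a\le1-\kappa,\qquad \frac1k\sum_a(D'_a)^2=o(1).
\end{equation}
For $t>1-\kappa$, let $g(t)=\frac1k\sum_a(t-D'_a)^{-1}$ and $\chi(t)=t+g(t)$. The function $\chi$ is convex. On $[1-\kappa/2,2]$ it converges to $t+1/t$, together with its first two derivatives. So it has a minimizer $\zeta=1+o(1)$. Put
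\[
\lambda_*=\chi(\zeta),\qquad w_a=\zeta-D'_a\in[3\kappa/4,C],\qquad M=L^{10}.
\]
The number $\lambda_*$ plays the role of the spectral edge of $H+D'$.

\begin{lemma}\label{lem:count}
Whp, at least $kL^{-20}+1$ eigenvalues of $H+D'$ exceed $\lambda_*-L^{-3}$.
\end{lemma}

\begin{proof}
Resampling a row changes the number of such eigenvalues by at most two, so this number has variance $O(k)$. It suffices to show that its mean exceeds $2kL^{-20}$. Suppose not.

Let $z=t+iL^{-10}$ with $t\ge t_0:=\lambda_*-L^{-3}/2$. Our assumption gives $|\operatorname{Im}\mathfrak s(z)|=O(L^{-4})$. The function $y(t)=\operatorname{Re}(z-\mathfrak s(z))$ is continuous and tends to infinity with $t$. Averaging Lemma~\ref{lem:pastur} over $a$ gives
\[
\chi(y(t))=t+O(L^{-4})\qquad\text{whenever }y(t)\ge\zeta-\kappa/4 .
\]
Since $\chi\ge\lambda_*$, this forces $y(t_0)<\zeta-\kappa/4$. So there are $t_0<t_1<t_2$ with $y(t_1)=\zeta-\kappa/4$ and $y(t_2)=\zeta$. It follows that $\chi(\zeta-\kappa/4)\le\chi(\zeta)+O(L^{-4})$. But $\chi(\zeta-\kappa/4)\ge\chi(\zeta)+c$, a contradiction.
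\end{proof}

Let $\Gamma$ be a symmetric $k\times k$ matrix with independent centered Gaussian entries, of variance $1/k$ off the diagonal and $2/k$ on it. On vectors with small coordinates, $H$ can be compared with $\Gamma$. The exponential tail below will allow a union bound.

\begin{lemma}\label{lem:compare}
Let $U\subseteq[k]$ and $d\le2L$. Let $\cY$ be a fixed nonempty set of $k\times d$ matrices $Y$ that are supported on the rows $U$, with $\|Y\|_F^2\le d$ and all $|Y_{aj}|\le\sqrt{M/k}$. For a bounded function $\psi$, put
\[
f(H)=\sup_{Y\in\cY}\{\tr Y^THY+\psi(Y)\}.
\]
For $0<t\le1$,
\[
\Pr\big[f(H)>\EE f(\Gamma)+L^{-4}+t\ \text{ and }\ \|H_{UU}\|\le3\big]\le\exp\big(-kt^2/(4d^2)\big).
\]
\end{lemma}

\begin{proof}
Partition $\cY$ by cubes of side $k^{-2}$. From each part, keep a point that maximizes $\psi$ to within $1/k$. When $\|H_{UU}\|\le3$, this lowers $f(H)$ by $O(d/k)$, and it does not raise $f(\Gamma)$. So we may assume that $\ln|\cY|\le3kdL$. With $\beta=kL^{50}$, the function
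\[
f_\beta(H)=\beta^{-1}\ln\sum_{Y\in\cY}\exp\big(\beta(\tr Y^THY+\psi(Y))\big)
\]
lies between $f(H)$ and $f(H)+L^{-40}$. Put $\Lambda=kt/(2d^2)\le k$.

Replace the independent summands of $H$, one at a time, by centered Gaussians of the same variance. Consider a summand $\xi$ of variance $\sigma^2\le R^2$, and hold the others fixed. Each $\tr Y^THY$ is affine in $\xi$, with slope at most $v=2dM/k$ in absolute value. So $F(\xi)=\exp(\Lambda f_\beta)$ is convex, and
\[
|F'''(\xi)|\le C\Lambda\beta^2v^3\exp(\Lambda v|\xi|)F(0).
\]
We have $\Lambda vR=o(1)$. By Taylor's theorem, the replacement changes $\EE F$ by at most $C\Lambda\beta^2v^3R\sigma^2F(0)$. By convexity, $F(0)$ is at most the expectation after the replacement. The variances $\sigma^2$ sum to at most $k$, and $\beta^2v^3Rk=O(L^{-17})$. Adding the Gaussian diagonal only increases the expectation, again by convexity. Therefore
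\[
\ln\EE\exp(\Lambda f(H))\le C\Lambda L^{-17}+\ln\EE\exp(\Lambda f(\Gamma))\le C\Lambda L^{-17}+\Lambda\EE f(\Gamma)+\Lambda^2d^2/k .
\]
The last step is Gaussian concentration, since each $\tr Y^T\Gamma Y$ has variance at most $2d^2/k$. Markov's inequality completes the proof.
\end{proof}

We bound $\EE f(\Gamma)$ by the Sudakov--Fernique inequality: of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. Let $G$ be a $k\times d$ matrix with independent $\mathcal N(0,1/k)$ entries. The increments of $\tr X^T\Gamma X$ have variance $\frac2k\|XX^T-X'X'^T\|_F^2$. For matrices with orthonormal columns,
\[
2\|X-X'\|_F^2-\|XX^T-X'X'^T\|_F^2=2\|I-X^TX'\|_F^2\ge0 .
\]
For vectors $y,y'$ of lengths $\rho,\rho'$,
\[
2\|\rho y-\rho'y'\|^2-\|yy^T-y'y'^T\|_F^2=(\rho^2-\rho'^2)^2+2(\rho\rho'-\langle y,y'\rangle)^2\ge0 .
\]
So in an upper bound we may replace $\tr X^T\Gamma X$ by $2\langle G,X\rangle$, and $y^T\Gamma y$ by $2\|y\|\langle G,y\rangle$.

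The next lemma is the main step.

\begin{lemma}\label{lem:deloc}
Whp, every unit vector $x$ with $x^T(H+D')x\ge\lambda_*-2L^{-3}$ satisfies
\[
\sum_{a:\ x_a^2>M/k}x_a^2\le C/L .
\]
\end{lemma}

\begin{proof}
Choose $r$ with $k/M\le2^r<2k/M$, and rank the coordinates of $x$ by decreasing absolute value. Let $I_0$ hold the first coordinate, and for $1\le j\le r$ let $I_j$ hold those with rank in $(2^{j-1},2^j]$. Let $U_j$ be the complement of $I_0\cup\dots\cup I_j$. For $-1\le j\le r$, coordinates in $U_j$ are bounded by $\tau_j=2^{-j/2}$.

Round $x$ toward zero to multiples of $k^{-2}$. Since $\|H\|\le3$ whp, this changes the quantities of interest by $O(1/k)$. Let $x^j$ be the restriction of $x$ to $I_j$, and let $y$ be its restriction to $U_r$. There are at most $\exp(4\cdot2^jL)$ choices for the data $(I_0,x^0,\dots,I_j,x^j)$. So an estimate that fails with probability $O(\exp(-6\cdot2^jL))$ for fixed data holds whp for all $j$ and all data at once. The estimates \eqref{eq:within}, \eqref{eq:step} and \eqref{eq:light} below are obtained in this way.

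\emph{The potential.} Let $\beta_j=c_0(r-j)/L^2$ for a small constant $c_0$, and let $F_j=H(x^0+\dots+x^j)$, with $F_{-1}=0$. Define
\[
\phi_{ja}(u)=\max_{|v|\le\tau_j}\{2uv-(w_a-\beta_j)v^2\},
\]
\[
\Phi_j=\sum_{a\in U_j}\phi_{ja}(F_j(a)),\qquad \Psi_j=\sum_{a\in U_j}\phi_{ja}(F_{j-1}(a)).
\]
The functions $\phi_{ja}$ are nonnegative and decrease with $j$. Thus $\Psi_j\le\Phi_{j-1}$, and
\begin{equation}\label{eq:charge}
2\langle x^j,F_{j-1}\rangle+(x^j)^TD'x^j\le(\zeta-\beta_{j-1})\|x^j\|^2+\Phi_{j-1}-\Psi_j .
\end{equation}
Each $\phi=\phi_{ja}$ equals $u^2/(w_a-\beta_j)$ near zero and continues linearly once its slope reaches $\pm2\tau_j$. Hence $|\phi'|\le2\tau_j$, $(\phi')^2\le C\phi$, and
\begin{equation}\label{eq:huber}
0\le\phi(u+\xi)-\phi(u)-\phi'(u)\xi\le\min\Big\{\frac{\xi^2}{w_a-\beta_j},\,4\tau_j|\xi|\Big\}.
\end{equation}

\emph{One level.} Fix the data up to level $j$, and put $t=2^j\le 2k/M$. The variable $(x^j)^THx^j$ has variance at most $2/k$ and independent summands bounded by $4R/t$. Bernstein's inequality gives
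\begin{equation}\label{eq:within}
(x^j)^THx^j\le C\big(\sqrt{tL/k}+RL\big)\le L^{-4}.
\end{equation}
We next show that
\begin{equation}\label{eq:step}
\Phi_j\le\Psi_j+g(\zeta-\beta_j)\|x^j\|^2+CL^{-4}\big(1+\sqrt{\Psi_j}\big).
\end{equation}
The variables $\xi_a=(Hx^j)(a)$, $a\in U_j$, are independent of each other and of $F_{j-1}$, on which we condition. Each has variance $\|x^j\|^2/k$ and summands bounded by $R'=R\sqrt{2/t}$. Write
\[
\Phi_j-\Psi_j=\sum_{a\in U_j}\phi_{ja}'(F_{j-1}(a))\,\xi_a+\sum_{a\in U_j}\Delta_a,
\]
where $\Delta_a$ is the remainder in \eqref{eq:huber}. The first sum has variance at most $C\Psi_j/k$ and summands bounded by $3R/t$. Bernstein's inequality bounds it by $L^{-4}(1+\sqrt{\Psi_j})$.

For the second sum, let $\Lambda=t\sqrt M$ and $z=4\Lambda\tau_j$. Then $zR'=o(1)$ and $z^2/k\le32$. At $\pm z$, the cumulant generating function of $\xi_a$ is therefore $O(1)$. Its first four derivatives there are $O(k^{-1/2})$, $O(1/k)$, $O(R'/k)$ and $O(R'^2/k)$. Differentiating the moment generating function four times gives
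\[
\EE\,\xi_a^4\exp(z|\xi_a|)\le C(R'^2/k+1/k^2).
\]
Now use \eqref{eq:huber} and the bound $\exp(u)\le1+u+u^2\exp(u)$ for $u\ge0$:
\[
\ln\EE\exp\Big(\Lambda\sum_a\Delta_a\Big)\le\Lambda g(\zeta-\beta_j)\|x^j\|^2+C\Lambda^2(R'^2+1/k).
\]
The last term is at most $C\Lambda/\sqrt M$. Markov's inequality adds a deviation of $6tL/\Lambda=6L^{-4}$, and \eqref{eq:step} follows. Since $\Phi_{-1}=0$, $\Psi_j\le\Phi_{j-1}$ and $r\le 2L$, induction shows that all $\Phi_j$ are $O(1)$.

\emph{The small coordinates.} Fix the data up to level $r$, and condition on all entries of $H$ outside $U_r\times U_r$. Apply Lemma~\ref{lem:compare} with $d=1$ and deviation $7\sqrt{L/M}$. The set $\cY$ consists of all $y$ supported on $U_r$ with $\|y\|\le1$ and $\|y\|_\infty\le\tau_r$, and
\[
\psi(y)=2\langle F_r,y\rangle+y^TD'y-\lambda_*\|y\|^2=2\langle F_r,y\rangle-\sum_aw_ay_a^2-g(\zeta)\|y\|^2 .
\]
Let $\bar F_a$ be $F_r(a)$ clipped to $[-w_a\tau_r,w_a\tau_r]$ for $a\in U_r$, and zero otherwise. Since $\beta_r=0$, we have $\sum_a\bar F_a^2/w_a\le\Phi_r$ and
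\[
2\langle F_r,y\rangle\le2\langle\bar F,y\rangle+\Phi_r-\sum_a\bar F_a^2/w_a .
\]
Use the Sudakov--Fernique inequality and complete the square in each $y_a$:
\[
\EE f(\Gamma)\le\Phi_r+\EE\sup_{0\le\rho\le1}\Big\{\sum_a\frac{(\rho G_a+\bar F_a)^2-\bar F_a^2}{w_a}-g(\zeta)\rho^2\Big\}\le\Phi_r+\frac{C(1+\sqrt{\Phi_r})}{\sqrt k}.
\]
The last step holds because $\sum_aG_a^2/w_a$ has mean $g(\zeta)$ and variance $O(1/k)$, while $\sum_aG_a\bar F_a/w_a$ has variance $O(\Phi_r/k)$. On the event $\|H\|\le3$ we conclude that
\begin{equation}\label{eq:light}
y^T(H+D')y+2\langle F_r,y\rangle\le\lambda_*\|y\|^2+\Phi_r+CL^{-4}.
\end{equation}

\emph{Summation.} The point $\zeta$ minimizes $\chi$, and $\beta_j\le2c_0/L$. For small enough $c_0$,
\[
\zeta-\beta_{j-1}+g(\zeta-\beta_j)=\chi(\zeta-\beta_j)-\frac{c_0}{L^2}\le\lambda_*+C\beta_j^2-\frac{c_0}{L^2}\le\lambda_*-\frac{c_0}{2L^2}.
\]
Add \eqref{eq:charge}, \eqref{eq:within} and \eqref{eq:step} over $0\le j\le r$, and then add \eqref{eq:light}. The potentials cancel, leaving
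\[
x^T(H+D')x\le\lambda_*-\frac{c_0}{2L^2}\sum_{j=0}^r\|x^j\|^2+CL^{-3}.
\]
So $\sum_j\|x^j\|^2\le C/L$. Every coordinate with $x_a^2>M/k$ lies in some $I_j$.
\end{proof}

Call a $k\times d$ matrix \emph{$(\alpha,c)$-separated} if one can delete at most $\alpha k$ rows so that each remaining row has distance at least $c\sqrt{d/k}$ from the line spanned by any other remaining row.

\begin{lemma}\label{lem:separate}
Let $d=\lceil L\rceil$. There are $c_1>0$ and $\alpha=o(1)$ such that the following holds whp. Every $k\times d$ matrix whose columns $x$ are orthonormal and satisfy $x^T(H+D')x\ge\lambda_*-2L^{-3}$ is $(\alpha,c_1)$-separated.
\end{lemma}

\begin{proof}
It suffices to treat each fixed $\alpha>0$, with $c_1$ independent of $\alpha$. Let $\cS$ be the set of matrices with orthonormal columns that are not $(\alpha,c_1)$-separated. Let $G'$ be $G$ with row $a$ divided by $w_a$.

The lines spanned by two rows of $G'$ form an angle below $\vartheta$ with probability at most $(C\vartheta)^{d-1}$. For a small constant $\vartheta$ this is at most $k^{-3}$, so whp all the angles exceed $\vartheta$. Whp all but $o(k)$ rows also have length at least $c\sqrt{d/k}$. For suitable constants $c'$ and $c_1$, moving such rows by at most $c'\sqrt{d/k}$ leaves each at distance at least $c_1\sqrt{d/k}$ from the lines spanned by the others. To reach $\cS$ from $G'$, one must therefore move at least $\alpha k/2$ rows by more than $c'\sqrt{d/k}$. Hence
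\[
\EE\inf_{X\in\cS}\|X-G'\|_F^2\ge c\alpha d .
\]
For $X$ with orthonormal columns and rows $X_a$, completing the square gives
\[
2\langle G,X\rangle+\tr X^TD'X=\zeta d+\sum_a\|G_a\|^2/w_a-\sum_aw_a\|X_a-G'_a\|^2 .
\]
By the Sudakov--Fernique inequality, $\EE\sup_{X\in\cS}\tr X^T(\Gamma+D')X\le(\lambda_*-c\alpha)d$.

Let $\cY$ consist of all $Y$ that satisfy the size bounds of Lemma~\ref{lem:compare} and lie within Frobenius distance $C\sqrt{d/L}$ of $\cS$. Take $\psi(Y)=\tr Y^TD'Y$. Since $\EE\|\Gamma+D'\|=O(1)$, we have $\EE f(\Gamma)\le(\lambda_*-c\alpha+o(1))d$. Lemma~\ref{lem:compare} with $t=1$ shows that whp every $Y\in\cY$ has
\[
\tr Y^T(H+D')Y\le(\lambda_*-c\alpha+o(1))d .
\]
Suppose that some $X\in\cS$ has columns as in the statement. Set its entries larger than $\sqrt{M/k}$ in absolute value to zero. By Lemma~\ref{lem:deloc}, this gives a matrix $Y\in\cY$ with $\tr Y^T(H+D')Y\ge(\lambda_*-o(1))d$, a contradiction.
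\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $U=(u_2,\dots,u_{d+1})$, and let $X$ be the orthonormal factor in the polar decomposition of $Z^TU$. By Lemma~\ref{lem:reduce}, whp $X$ has the same column space as $Z^TU$, and
\begin{equation}\label{eq:code}
\|V_d^T/\sqrt s-ZX\|_F^2=o(d).
\end{equation}
We first show that whp $X$ is $(o(1),c)$-separated. In case (c), $XX^T=I-yy^T$ for a unit vector $y$. It is enough to delete the rows with $y_a^2>1/10$.

In cases (a) and (b), let $T=\{a:D_a>1-\kappa\}$. By \eqref{eq:upper}, a small enough constant $\kappa$ makes $|T|\le d/10$ whp. In case (a), $T$ is in fact empty. The matrix $D'=\min(D,1-\kappa)$ satisfies \eqref{eq:Dprime} whp. It is independent of $H$, so we may condition on it and apply the preceding lemmas.

Consider the vectors in the column space of $X$ that vanish on $T$ and are orthogonal to $\one$. They form a subspace of dimension at least $0.9d-1$. By Lemma~\ref{lem:reduce}(b,c), the relation $D\succeq D'$, and Lemma~\ref{lem:count}, each unit vector $x$ in this subspace satisfies
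\[
x^T(H+D')x=x^T(H+D)x\ge\lambda_{d+1}(H+D')-2L^{-80}\ge\lambda_*-2L^{-3}.
\]
Multiplying $X$ on the right by an orthogonal matrix does not affect separation. So we may assume that its columns include at least $d/(3\lceil L\rceil)$ disjoint groups of $\lceil L\rceil$ vectors from this subspace. By Lemma~\ref{lem:separate}, each group is $(\alpha,c_1)$-separated.

Delete the rows that are deleted in more than a quarter of the groups. There are at most $4\alpha k$ of them. Any two remaining rows are both retained in at least half of the groups. The squared distance from one to the line spanned by the other is at least the sum of these squared distances over the groups. Thus $X$ is $(4\alpha,c_1/3)$-separated.

It remains to bound the precision. Assign community $a$ the center $z_a=\sqrt{k/d}\,X_a$. The mean of $\|z_a\|^2$ is one. The retained centers have length at least $c$ and are at least $c$ apart. Take any $\delta$-perturbation of $V_d$ with $\delta\to0$, and scale it by $\sqrt{n/(sd)}$. By \eqref{eq:code}, the mean squared distance from a vertex to its center is $o(1)$. So there is a radius $\varrho$ with two properties:
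\begin{itemize}
\item the retained centers are more than $6\varrho$ apart;
\item all but $o(n)$ vertices are \emph{good}, meaning that they belong to a retained community and lie within $\varrho$ of its center.
\end{itemize}
For cosine similarity, also delete the $o(k)$ centers longer than $K$, where $K\to\infty$ sufficiently slowly. The remaining centers form angles of at least $c/K$, and all but $o(n)$ vertices are within $o(1/K)$ of their centers. So the two properties hold, for a suitable $\varrho$, after all vectors are normalized.

Call the other vertices bad. For a retained community $a$, let $n_a$ be the number of its bad members plus the number of bad vertices within $3\varrho$ of its center. These balls are disjoint, so $\sum_an_a=o(n)$. Let $i$ be a good member of $a$. The ball of radius $2\varrho$ around its vector contains all good members of $a$. Every non-member in that ball is counted in $n_a$. So at least $b-1-n_a$ of the picks of $i$ are correct, and the precision is $1-o(1)$.
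\end{proof}

\section{Proof of instability in direct factorizations}

We first show that all the eigenvalues kept by the factorization are outliers.

\begin{lemma}\label{lem:outliers}
\begin{enumerate}
\item[(i)] If $\ln(k/d)/\mu\to\infty$, there is $\nu_*\to\infty$ such that whp $\nu_l\ge\nu_*$ for $2\le l\le d+1$.
\item[(ii)] If $0<\gamma<1$ and $d\le n^{1-\gamma-\eps}$, there is a constant $c_2>0$ such that whp $\nu_l\ge2+c_2$ for $2\le l\le d+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reduce}(c), it suffices to bound $\lambda_{d+1}(H+D)$ from below.

For (i), choose $t\to\infty$ with $t^2\mu=o(\ln(k/d))$. By \eqref{eq:lower}, the number of indices with $D_a\ge t$ is binomial with mean at least $d(k/d)^{1-o(1)}$. Whp it exceeds $d$, and then $\lambda_{d+1}(H+D)\ge t-3$.

For (ii), fix $t>1$ with $\gamma t^2<\gamma+\eps/2$. By \eqref{eq:lower}, whp the set $T=\{a:D_a\ge t\}$ has at least $n^{1-\gamma-\eps/2}$ elements. Also $\sum_aD_a^2=o(k)$ whp. Condition on such a $D$, and apply Lemma~\ref{lem:pastur} to $D'=\min(D,t)$.

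For fixed $z$, averaging over $a$ gives $\mathfrak s=(z-\mathfrak s)^{-1}+o(1)$. So $\mathfrak s$ converges to the Stieltjes transform $\mathfrak s_0$ of the semicircle law. Uniformly in $a\in T$, it follows that $\cG_{aa}\to(z-t-\mathfrak s_0(z))^{-1}$ in probability. The limit is the transform of a probability measure. Since $z-\mathfrak s_0=1/\mathfrak s_0$, this measure has an atom of mass $1-t^{-2}$ at $t+1/t$.

Write $t+1/t=2+3c_2$, and let $P$ be the spectral projection of $H+D'$ onto $(2+2c_2,\infty)$. For each $a\in T$, whp $P_{aa}\ge(1-t^{-2})/2$. By Markov's inequality, whp this holds for at least half of $T$. Then $\operatorname{rank}P=\tr P>d$. Since $D\succeq D'$, we get $\lambda_{d+1}(H+D)\ge2+2c_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fragile}]
Case (b), and case (a) with $\gamma=0$, fall under part (i) of Lemma~\ref{lem:outliers}. The rest of case (a) falls under part (ii). Define
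\[
T_0=\{a:|D_a|>\sqrt{\nu_*}\}\ \text{ under (i)},\qquad T_0=\{a:|D_a|>c_2/4\}\ \text{ under (ii)}.
\]
Under (i), whp $|T_0|=o(k)$ by Chebyshev's inequality. Under (ii), whp $|T_0|\le n^{1-c}$ by \eqref{eq:upper}.

Fix $2\le l\le d+1$; all estimates will be uniform in $l$. Put $x=Z^Tu_l$ and $\nu=\nu_l$. Let $D_0$ be the part of $D$ on $T_0$, and let $K=H+(D-D_0)+E_l$. Then $\|K\|\le\rho\nu$, where $\rho=o(1)$ under (i) and $\rho<1$ is a constant under (ii). Lemma~\ref{lem:reduce}(a) reads
\begin{equation}\label{eq:eigen}
(\nu-K)x=D_0x+t\one,\qquad t=\omega_l\langle\one,x\rangle .
\end{equation}
Restricting to the complement of $T_0$ shows that $|t|\le3\nu$. Hence $\|D_0x\|\le5\nu$.

Let $y=(\nu-K)^{-1}D_0x=\sum_{j\ge0}\nu^{-j-1}K^jD_0x$, so that $\|y\|=O(1)$. We claim that there is a set $T_*$ of size $o(k)$, independent of $l$, outside which $y$ has norm $o(1)$. Under (i), take $T_*=T_0$, since the terms with $j\ge1$ have total norm $o(1)$.

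Under (ii), let $T_{j+1}$ consist of $T_j$ and all communities joined to it by an edge. Degrees are at most $4m$, and $bm=n^{o(1)}$. So $|T_j|\le n^{1-c+o(1)}$ for each fixed $j$. The block of $H$ with columns in $T_j$ and rows outside $T_{j+1}$ has all entries equal to $-qb/h$. Its norm is at most
\[
(m/h)\sqrt{|T_j|/k}\le\sqrt{2bm|T_j|/k}=o(1).
\]
The same block of $K$ also has norm $o(1)$. By induction on $j$, the $j$th term in the series for $y$ has norm $o(1)$ outside $T_j$. Thus for each fixed $r$, the norm of $y$ outside $T_r$ is at most $C\rho^r+o(1)$. Letting $r\to\infty$ slowly and taking $T_*=T_r$ proves the claim.

The claim implies $\langle\one,y\rangle=o(1)$. Also $|\langle\one,x\rangle|=|t|/\omega_l\le6L/\omega_l=o(1)$. By \eqref{eq:eigen},
\[
x=y+t(\nu-K)^{-1}\one .
\]
Take the inner product with $\one$. Since $\one^T(\nu-K)^{-1}\one\ge1/(2\nu)$, we obtain $t=o(\nu)$, and therefore $\|x-y\|=o(1)$.

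Finally, $u_l=Zx+Qu_l$ with $\|Qu_l\|=o(1)$. So every row of $V_d$ has a $1-o(1)$ fraction of its squared norm on the $o(n)$ vertices in the communities of $T_*$. By Markov's inequality, there is $\delta\to0$ such that all but $o(n)$ embedding vectors are shorter than $\delta\|V_d\|_F/\sqrt n$. Rounding all such vectors to zero is a $\delta$-perturbation. By Lemma~\ref{lem:ties}, its precision is $o(1)$ for every scoring function.
\end{proof}

\end{document}
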